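\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large On the Number of Weights Needed for Orthogonal Learning\\[3pt]
of Misspecified Linear Treatment Effect Models}

\bigskip
Claude. Autonomous unpublished manuscript
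\end{center}

\begin{abstract}
Weighted Neyman-orthogonal learners of the conditional average treatment effect,
such as DR-Learner and R-Learner, trade variance against sensitivity to
misspecification through the choice of a weight function. We determine how much
this choice can achieve for unpenalized fits over a $d$-dimensional linear class.
We study large-sample oracle inequalities with one constant for the approximation
error and one for the variance. The comparison is with all learners taking values
in the class, in the worst case over designs with arbitrarily weak overlap. The best
single function of the propensity score matches the two constants within factors
$K,K'\ge1$ if and only if
\[
d-1\le4\big(K-\sqrt K\big)\big(\sqrt{K'}+\sqrt{K'-1}\big)^2 .
\]
With $K=K'$, it thus loses nothing for $d=1$ and a factor asymptotic to
$\sqrt d/4$ for large $d$. For each fixed $k$, the best rule for combining the
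outputs of $k$ such learners, linear or not, loses a factor of exact order
$d^{1/(2k)}$. Allowing the weights to be any fixed bounded functions of all
covariates gains at most a logarithmic factor. For $d\ge2$, a bounded loss requires
on the order of $\log d$ propensity weights, and $\lceil\log_2d\rceil$ of them keep
the loss at most $8$.
\end{abstract}

\noindent
{\it Heterogeneous Treatment Effects, Limited Overlap, Lower Bounds,
Misspecification, Retargeting}

\section{Introduction}\label{sec:intro}

Estimates of the conditional average treatment effect (CATE) are often reported
through a working model, such as a list of subgroup effects or a regression on a few
effect modifiers. The model is rarely correct. In observational data, moreover, many
individuals are almost certain to receive one particular treatment. Downweighting
these individuals reduces variance, but their treatment effects must then be
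extrapolated from an incorrect model.

\citet{MDV} turned this tension into the choice of a single function. They
constructed a Neyman-orthogonal loss \citep{FS} for every smooth weight function of
the propensity score. Constant weights give DR-Learner \citep{Kennedy}, and overlap
weights give R-Learner \citep{NW}. Their error bound controls the distance from each
learner to its own weighted projection of the CATE, and they suggest that other
weights may improve on the two familiar ones. This leaves open how good the best
member of their class is, compared with learners that need not minimize a weighted
loss. If one weight is not enough, one may also ask how many weighted fits must be
combined.

The closest earlier result concerns a scalar target. For an average effect under a
bound on the variance of the CATE, \citet{KS} show that a ridge family traces out the
bias--variance frontier of linear estimators. With discrete covariates, its weights
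are those in (\ref{eq:ridge}) below. Related compromises are used under covariate
shift \citep{Shimodaira,Yamada}. For vector targets, \citet{Wiens} and \citet{Long}
optimize the weights of a single misspecified heteroscedastic regression, the former
over $L_2$ neighborhoods in the tradition of \citet{Huber}. \citet{LHL} apply minimax
matrix shrinkage to a single importance-weighted fit, \citet{AKS} combine two scalar
estimators nonlinearly, and \citet{AJS} study optimal approximation factors in
off-policy evaluation. \citet{SC} describe how weights change the population target
of a CATE learner. To our knowledge, none of these works determines the gap between
the best weights and the best learner in dimension $d>1$.

We determine this gap for unpenalized fits over a $d$-dimensional linear class, in
large samples and in the worst case over designs. For one propensity weight we
obtain it exactly, in every dimension. For a fixed number $k$ of weights it has order
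$d^{1/(2k)}$. The lower bound holds for every rule that combines the $k$ fitted
models. Up to a logarithm, it also holds when the weights may change sign and depend
on all covariates. It is not caused by nuisance estimation, since it holds when the
propensity score is known.

Section~\ref{sec:setting} introduces the learners and the criterion by which we compare
them. Section~\ref{sec:main} contains the results, Section~\ref{sec:num} evaluates
them numerically, and Section~\ref{sec:disc} discusses their scope. All proofs are in
Appendix~\ref{app}.

\section{Problem Setting and Notation}\label{sec:setting}

We observe $n$ independent copies of $(Y,A,X)$, where $A$ is a binary treatment, and
write $\Pn$ for the sample average. Let $\pi_0(X)=\Prob(A=1\mid X)$ and
$Q_0^{(a)}(X)=\E(Y\mid X,A=a)$. Under consistency, conditional exchangeability and
positivity, $\tau=Q_0^{(1)}-Q_0^{(0)}$ equals $\E(Y^1-Y^0\mid X)$. The working model is
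\[
\G=\{\theta^\top b(V):\theta\in\R^d\},
\]
where $V$ consists of some or all components of $X$. We call the law of $X$, together
with $\pi_0$ and $b$, a \emph{design} of dimension $d$. We write $|\cdot|$ for the
Euclidean norm, and $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the $L_2$ norm and
inner product.

\begin{assumption}\label{as:design}
The basis $b$ is bounded, $\E(bb^\top)=I$, and $\pi_0$ is bounded away from $0$ and $1$.
\end{assumption}
\noindent
The bounds may depend on the design, so overlap may be arbitrarily weak. Put
\[
s(X)=\frac1{\pi_0(X)\{1-\pi_0(X)\}},\qquad
\ip{f}{f'}_s=\E(sff'),\qquad \norm{f}_s^2=\ip{f}{f}_s .
\]
Every bounded function $s\ge4$ arises from a unique $\pi_0\le1/2$, so we will specify
designs through $s$.

The target is the minimizer $g_0=\theta_0^\top b$ over $\G$ of the unweighted risk
$\E[\{Y^1-Y^0-g(V)\}^2]$. Thus $\theta_0=\E(b\tau)$, and the excess risk of
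$\theta^\top b$ is $|\theta-\theta_0|^2$. The approximation error
$\Delta=\norm{\tau-g_0}$ reflects both an incorrect functional form and effect
modification by covariates outside $V$.

Nuisance estimates $\hat\eta=(\hat\pi,\hat Q^{(0)},\hat Q^{(1)})$ come from a separate
sample and are treated as fixed. We let $n\to\infty$ with the design held fixed. The
conditional law of $Y$ and the estimates $\hat\eta$ may change with $n$, subject to the
following.

\begin{assumption}\label{as:seq}
For all large $n$, $|Q_0^{(a)}|\le1$, $|\hat Q^{(a)}|\le1$ and
$\operatorname{var}(Y\mid A,X)\le1$, and $\hat\pi$ is bounded away from $0$ and $1$
uniformly in $n$. The errors $\delta_\pi=\norm{\hat\pi-\pi_0}$ and
$\delta_Q=\max_a\norm{\hat Q^{(a)}-Q_0^{(a)}}$ tend to zero, and
$\delta_\pi\delta_Q=o(n^{-1/2})$.
\end{assumption}

\subsection{Weighted learners and their ensembles}

A \emph{learner} is a sequence of measurable maps from the data and $\hat\eta$ to an
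estimate $\hat\theta\in\R^d$. It may be tailored to the design.

A \emph{weight} consists of a function $\lambda\in C^1[0,1]$ and a bounded measurable
function $w$ of $X$, neither depending on $n$ or on the data. We write
$\omega=w\,\lambda(\pi_0)$ and require that $\Sigma_\omega=\E(\omega bb^\top)$ be
nonsingular. No sign condition is imposed. With
$\hat\rho=w\{\lambda(\hat\pi)+(A-\hat\pi)\lambda'(\hat\pi)\}$, the weighted orthogonal
learner is
\begin{equation}\label{eq:fit}
\hat\theta^{\omega}=\{\Pn(\hat\rho\,bb^\top)\}^{-1}\,
\Pn\Big[b\Big\{\frac{w\,\lambda(\hat\pi)(A-\hat\pi)}{\hat\pi(1-\hat\pi)}
\big(Y-\hat Q^{(A)}\big)+\hat\rho\,\big(\hat Q^{(1)}-\hat Q^{(0)}\big)\Big\}\Big],
\end{equation}
set to zero if the matrix is singular. If $w\equiv1$ we speak of a \emph{propensity
weight}. In that case (\ref{eq:fit}) solves the normal equations of the unpenalized
empirical risk of \citet[Section~3.3]{MDV}. When $w$ is unrestricted we speak of a
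\emph{general weight}.

\begin{definition}[Ensemble]
An ensemble of $k$ weights is a learner of the form
$\hat\theta=F_n(\hat\theta^{\omega_1},\dots,\hat\theta^{\omega_k})$, where the $F_n$ are
arbitrary measurable functions. It is linear if
$\hat\theta=\sum_lC_l\hat\theta^{\omega_l}$ for fixed $d\times d$ matrices with
$\sum_lC_l=I$.
\end{definition}
\noindent
An ensemble may, for instance, take some coefficients from R-Learner and the others
from DR-Learner, shrink one fit towards another, or switch between two fits when they
disagree.

\subsection{Oracle inequalities}

We compare learners through inequalities of the form
``excess risk $\le\beta\Delta^2+v/n$''.

\begin{definition}[Attainable pair]\label{def:attain}
Fix a design and $\beta,v>0$. A learner attains $(\beta,v)$ if, along every sequence
satisfying Assumption~\ref{as:seq} and for every $M<\infty$,
\[
\limsup_{n\to\infty}\ \E\min\Big\{M,\ \frac{|\hat\theta-\theta_0|^2}{\beta\Delta^2+v/n}\Big\}\le1 .
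\]
The pair is attainable if some learner attains it.
\end{definition}
\noindent
The truncation is the usual one from local asymptotic minimax theory. It discounts
events of vanishing probability, such as a nearly singular matrix in (\ref{eq:fit}).
The learner is not told $\Delta$.

\begin{definition}[Price of $k$ weights]
Factors $K,K'\ge1$ suffice for $k$ weights in dimension $d$ if, for every design of
dimension $d$ satisfying Assumption~\ref{as:design} and every attainable $(\beta,v)$,
some ensemble of $k$ weights attains $(K\beta,K'v)$. The price is the infimum of all
$K\ge1$ such that $(K,K)$ suffices. We denote it by $K_k(d)$ for propensity weights and
by $K_k^*(d)$ for general weights.
\end{definition}
\noindent
The weights and the combination rule may be chosen with full knowledge of the design
and of $(\beta,v)$.

\section{The price of weighting}\label{sec:main}

\subsection{Reduction to representers}

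Let $\Rep$ be the set of square-integrable functions $h(X)\in\R^d$ with
$\E(hb^\top)=I$. We call them \emph{representers}. For $h\in\Rep$, define
\[
\beta(h)=\max_{|e|=1}\norm{e^\top(h-b)}^2=\max_{|e|=1}\norm{e^\top h}^2-1,
\qquad v(h)=\E(s|h|^2).
\]
The representer of a weight is $h^\omega=\Sigma_\omega^{-1}\omega b$, and that of a
linear ensemble is $\sum_lC_lh^{\omega_l}$.

\begin{lemma}\label{lem:up}
A linear ensemble with representer $h$ attains every positive pair $(\beta,v)$ with
$\beta\ge\beta(h)$ and $v\ge v(h)$.
\end{lemma}

\begin{lemma}\label{lem:low}
If a learner attains $(\beta,v)$, then some $h\in\Rep$ has $\beta(h)\le\beta$ and
$v(h)\le v$. If the learner is an ensemble, then $h$ can be taken to be the representer
of a linear ensemble of the same weights.
\end{lemma}

Nonlinear procedures therefore bring no advantage under Definition~\ref{def:attain}.
The lemmas rest on standard arguments, namely an orthogonal expansion and a Gaussian
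prior. See \citet{Donoho} for related reductions to linear estimators.

\begin{remark}
The price is a loss in mean squared error. Consider a linear ensemble in the Gaussian
submodel used to prove Lemma~\ref{lem:low}, with $n\Delta^2=v/\beta$ and the worst
direction of $\tau-g_0$. By (\ref{eq:exp}) and the central limit theorem, the limit law
of $n|\hat\theta-\theta_0|^2$ has mean $\beta(h)v/\beta+v(h)$. This is at most $2v$ if the
ensemble attains $(\beta,v)$, and exceeds $Kv$ if it does not attain $(K\beta,Kv)$.
\end{remark}

All our upper bounds use the propensity weights
\begin{equation}\label{eq:ridge}
\lambda_c(p)=\frac{p(1-p)}{1+c\,p(1-p)},\qquad c\ge0,
\end{equation}
which appear in \citet{KS}. They give R-Learner at $c=0$ and, up to scale, DR-Learner
as $c\to\infty$. Each $\lambda_c$ is concave, so $\hat\rho\ge\lambda_c(A)=0$ and the
corresponding loss is convex.

\subsection{One weight}

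\begin{theorem}\label{thm:one}
Let $d\ge1$ and $K,K'\ge1$. The factors $(K,K')$ suffice for one propensity weight in
dimension $d$ if and only if
\begin{equation}\label{eq:curve}
d-1\le4\big(K-\sqrt K\big)\big(\sqrt{K'}+\sqrt{K'-1}\big)^2 .
\end{equation}
When (\ref{eq:curve}) holds, a single fit (\ref{eq:fit}) with a weight of the form
(\ref{eq:ridge}) achieves these factors. In particular, $K_1(1)=1$ and
$K_1(d)\sim\sqrt d/4$ as $d\to\infty$.
\end{theorem}

The case $d=1$ is the counterpart, in our setting, of the frontier of \citet{KS}. For
$d\ge2$, no finite variance factor guarantees the optimal approximation constant. The
theorem also identifies a best family: no other functions of the propensity score,
including the smoothed trimming weights proposed by \citet{MDV}, have a better
worst-case guarantee than (\ref{eq:ridge}).

The extremal designs are simple. The working model has one effect for each of $d$
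subgroups, and the propensity score takes three values. In one subgroup, the
individuals with moderate overlap are needed to control bias. In the other $d-1$
subgroups, they mostly add noise. A propensity weight must treat both kinds of subgroup
alike.

\subsection{Several weights}

With several fits, different contrasts can be estimated with different weights.

\begin{theorem}\label{thm:upper}
Let $d,k\ge1$. Each of the following pairs suffices for $k$ propensity weights in
dimension $d$, using a linear ensemble of weights of the form (\ref{eq:ridge}):
\begin{enumerate}
\item[(a)] $K=k(1+a)$ and $K'=1+2d^{1/k}/a$, for any $a>0$;
\item[(b)] $K=8$ and $K'=(1+d^{1/(2k)})^2$;
\item[(c)] $K=K'=1$, provided that $k\ge d$.
\end{enumerate}
\end{theorem}

In (a) and (b), the values of $c$ form a geometric grid with ratio $d^{1/k}$. Part (b)
interpolates between neighboring fits so that their biases do not accumulate. This is
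akin to the use of logarithmically many shifts in rational approximation for Sylvester
equations \citep{BT}. The next theorem shows that the exponent $1/k$ cannot be improved.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0\in(0,1)$ such that the following holds for all
$d\ge2$, $k\ge1$ and $K,K'\ge1$.
\begin{enumerate}
\item[(a)] If $KK'\le c_0\max\{d^{1/k}/k,\ d^{1/(2k)}\}$, then $(K,K')$ does not suffice
for $k$ propensity weights in dimension $d$.
\item[(b)] If $KK'\le c_0k^{-7}(d/\log d)^{1/k}$, then $(K,K')$ does not suffice for $k$
general weights in dimension $d$.
\end{enumerate}
In both cases there is a counterexample in which $X$ takes finitely many values,
$\pi_0(1-\pi_0)\ge1/(4d^3)$, and $(\beta,v)$ is attained by a linear ensemble of at most
$2k+1$ propensity weights.
\end{theorem}

The construction divides the coefficients into blocks of geometrically decreasing size,
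and the population into strata of decreasing overlap. Each block has exactly one useful
stratum. Strata with better overlap carry too little of that block's variation, and
strata with worse overlap are too noisy. Part (a) then follows from a rank argument.

Part (b) is harder. A general weight can single out individuals whose features are
nearly collinear, and in this way decouple coefficients. We show that this does not help
once each block has dimension at least a constant times $k^2\log d$. The main tool,
Lemma~\ref{lem:matrix}, is a quantitative relative of the algebraic fact that locally
linearly dependent operators have a linear combination of low rank \citep{Amitsur,BS}.

Taking $K=K'$ in Theorem~\ref{thm:lower} and $a=(2d^{1/k}/k)^{1/2}$ in
Theorem~\ref{thm:upper}(a), and using Theorem~\ref{thm:upper}(b), gives the following.

\begin{corollary}\label{cor}
For $d\ge2$ and $k\ge1$,
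\begin{gather*}
\sqrt{c_0/k}\;d^{1/(2k)}\le K_k(d)\le k+\sqrt{2k}\;d^{1/(2k)},\\
\sqrt{c_0}\,k^{-7/2}(d/\log d)^{1/(2k)}\le K_k^*(d)\le K_k(d).
\end{gather*}
Moreover, $K_k(d)\le8$ for $k\ge\log_2d$, whereas $K_k(d)\le K$ implies
$k\ge\log d/\{2\log(K^2/c_0)\}$.
\end{corollary}

\section{Numerical Examples}\label{sec:num}

Choosing the better of DR-Learner and R-Learner gives no guarantee of the kind in
Theorem~\ref{thm:one}, even for $d=1$. Let $b\equiv1$, and take three strata with
probabilities $t$, $1/2$ and $1/2-t$, on which $s$ equals $4$, $t^{-1}$ and $t^{-2}$.
Table~\ref{tab:ex} follows by direct calculation. Compared with the weight
$\lambda_{1/t}$, each of the two familiar learners loses a factor of order $1/t$ in one
of the constants.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
 & DR-Learner & R-Learner & Weight $\lambda_{1/t}$\\ \hline\hline
$\beta(h)$ & $0$ & $1/(9t)$ & $1$\\
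$v(h)$ & $1/(2t^2)$ & $4/(3t)$ & $2/t$
\end{tabular}
\caption{Leading terms as $t\to0$ in the three-stratum example.}\label{tab:ex}
\end{table}

Table~\ref{tab:price} gives the price of the best single propensity weight, obtained by
solving (\ref{eq:curve}) with $K=K'$. The critical care study of \citet{MDV} considers
four effect modifiers. A linear model in those variables with an intercept has $d=5$.
For such a model, a suitable weight (\ref{eq:ridge}) comes within a factor $1.5$ of any
attainable pair, however weak the overlap.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c|c}
$d$ & $1$ & $2$ & $5$ & $10$ & $100$ & $1000$\\ \hline\hline
$K_1(d)$ & $1$ & $1.20$ & $1.49$ & $1.79$ & $3.83$ & $9.83$
\end{tabular}
\caption{Worst-case price of one propensity weight.}\label{tab:price}
\end{table}

\section{Discussion}\label{sec:disc}

For small linear working models, the class of \citet{MDV} contains nearly optimal
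learners, although they need not be DR-Learner or R-Learner. For large models, the
worst-case loss of any fixed number of weights grows polynomially with the dimension.
The exponent is unchanged by more elaborate weights, but it is halved by a second fit.

Our results are first-order statements for a fixed design and an unpenalized linear
class, with a common bound on the conditional outcome variance. They describe the worst
design, and particular designs may be much more favorable. The weights and matrices in
the upper bounds depend on the design and on $(\beta,v)$, and we have not studied their
estimation. The lower bounds do not cover weights fitted to the outcomes, or combination
rules that return to the individual observations, such as cross-validated stacking.

Two gaps remain. We do not know whether the logarithm in Theorem~\ref{thm:lower}(b) is
necessary, and we have not optimized the polynomial factors in $k$.

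\begin{thebibliography}{99}\small

\bibitem[Amitsur(1965)]{Amitsur}
Amitsur, S.~A. (1965). Generalized polynomial identities and pivotal monomials.
{\it Trans. Amer. Math. Soc.}, 114:210--226.

\bibitem[Amortila et~al.(2023)]{AJS}
Amortila, P., Jiang, N., and Szepesv\'ari, C. (2023). The optimal approximation factors in
misspecified off-policy value function estimation. In {\it ICML}.

\bibitem[Anderson(1955)]{Anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex
set and some probability inequalities. {\it Proc. Amer. Math. Soc.}, 6:170--176.

\bibitem[Armstrong et~al.(2023)]{AKS}
Armstrong, T.~B., Kline, P., and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

\bibitem[Awerbuch and Kleinberg(2008)]{AK}
Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing.
{\it J. Comput. System Sci.}, 74:97--114.

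\bibitem[Beckermann and Townsend(2017)]{BT}
Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement
structure. {\it SIAM J. Matrix Anal. Appl.}, 38:1227--1248.

\bibitem[Bre\v{s}ar and \v{S}emrl(1999)]{BS}
Bre\v{s}ar, M. and \v{S}emrl, P. (1999). On locally linearly dependent operators and
derivations. {\it Trans. Amer. Math. Soc.}, 351:1257--1275.

\bibitem[Donoho(1994)]{Donoho}
Donoho, D.~L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.},
22:238--270.

\bibitem[Foster and Syrgkanis(2023)]{FS}
Foster, D.~J. and Syrgkanis, V. (2023). Orthogonal statistical learning. {\it Ann. Statist.},
51:879--908.

\bibitem[Goldberg and Jerrum(1995)]{GJ}
Goldberg, P.~W. and Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept
classes parameterized by real numbers. {\it Machine Learning}, 18:131--148.

\bibitem[Huber(1975)]{Huber}
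Huber, P.~J. (1975). Robustness and designs. In {\it A Survey of Statistical Design and Linear
Models}. North-Holland.

\bibitem[Kennedy(2023)]{Kennedy}
Kennedy, E.~H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects.
{\it Electron. J. Stat.}, 17:3008--3049.

\bibitem[Kwon and Sun(2025)]{KS}
Kwon, S. and Sun, L. (2025). Estimating treatment effects under bounded heterogeneity.
arXiv:2510.05454, version of August 2026.

\bibitem[Lei et~al.(2021)]{LHL}
Lei, Q., Hu, W., and Lee, J.~D. (2021). Near-optimal linear regression under distribution shift.
arXiv:2106.12108.

\bibitem[Long(2015)]{Long}
Long, J.~P. (2015). A note on parameter estimation for misspecified regression models with
heteroskedastic errors. arXiv:1509.05810.

\bibitem[Luenberger(1969)]{Luenberger}
Luenberger, D.~G. (1969). {\it Optimization by Vector Space Methods}. Wiley.

\bibitem[Morzywo{\l}ek et~al.(2023)]{MDV}
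Morzywo{\l}ek, P., Decruyenaere, J., and Vansteelandt, S. (2023). On weighted orthogonal learners
for heterogeneous treatment effects. arXiv:2303.12687.

\bibitem[Nie and Wager(2021)]{NW}
Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects.
{\it Biometrika}, 108:299--319.

\bibitem[Rudelson and Vershynin(2013)]{RV}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration.
{\it Electron. Commun. Probab.}, 18(82):1--9.

\bibitem[Shimodaira(2000)]{Shimodaira}
Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the
log-likelihood function. {\it J. Statist. Plann. Inference}, 90:227--244.

\bibitem[Sohn and Chen(2026)]{SC}
Sohn, K. and Chen, G. (2026). When do balancing weights help CATE estimation? arXiv:2612.08393.

\bibitem[Warren(1968)]{Warren}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds.
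{\it Trans. Amer. Math. Soc.}, 133:167--178.

\bibitem[Wiens(1998)]{Wiens}
Wiens, D.~P. (1998). Minimax robust designs and weights for approximately specified regression
models with heteroscedastic errors. {\it J. Amer. Statist. Assoc.}, 93:1440--1450.

\bibitem[Yamada et~al.(2013)]{Yamada}
Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H., and Sugiyama, M. (2013). Relative density-ratio
estimation for robust distribution comparison. {\it Neural Comput.}, 25:1324--1370.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

Throughout, $\G^\perp$ is the orthogonal complement of $\G$ among the square-integrable
functions of $X$. For $h\in\Rep$, every coordinate of $h-b$ lies in $\G^\perp$.

\begin{proof}[Proof of Lemma~\ref{lem:up}]
Consider first one weight. Put $r=\tau-g_0$, $\varepsilon=Y-Q_0^{(A)}$,
$e_a=\hat Q^{(a)}-Q_0^{(a)}$ and
$\hat\kappa=w\lambda(\hat\pi)(A-\hat\pi)/\{\hat\pi(1-\hat\pi)\}$. When the matrix in
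(\ref{eq:fit}) is invertible,
\[
\hat\theta^\omega-\theta_0=\{\Pn(\hat\rho\,bb^\top)\}^{-1}\Pn(b\hat\psi),\qquad
\hat\psi=\hat\kappa\varepsilon-\hat\kappa e_A+\hat\rho(e_1-e_0)+\hat\rho r .
\]
Both $\E(\hat\rho\mid X)$ and $w\lambda(\hat\pi)$ equal $\omega+O(|\hat\pi-\pi_0|)$. Since
$\hat\rho$ and $b$ are bounded, $\Pn(\hat\rho\,bb^\top)\to\Sigma_\omega$ in probability.
Furthermore,
\[
\E(\hat\kappa e_A\mid X)
=w\lambda(\hat\pi)\Big(\frac{\pi_0}{\hat\pi}e_1-\frac{1-\pi_0}{1-\hat\pi}e_0\Big)
=\omega(e_1-e_0)+O\{|\hat\pi-\pi_0|(|e_0|+|e_1|)\}.
\]
Let $\psi=\omega s(A-\pi_0)\varepsilon+\omega r$. These relations and the Cauchy--Schwarz
inequality give
\[
|\E\{b(\hat\psi-\psi)\}|=O(\delta_\pi\delta_Q+\delta_\pi\Delta),\qquad
\norm{\hat\psi-\psi}=O(\delta_\pi+\delta_Q+\Delta).
\]
By Chebyshev's inequality, $\Pn\{b(\hat\psi-\psi)\}=o_p(\Delta+n^{-1/2})$ and
$\Pn(b\omega r)=\E(b\omega r)+O_p(\Delta n^{-1/2})$. Hence
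\begin{equation}\label{eq:exp}
\hat\theta-\theta_0=\E(hr)+\Pn\{hs(A-\pi_0)\varepsilon\}+o_p(\Delta+n^{-1/2})
\end{equation}
for $\hat\theta=\hat\theta^\omega$ and $h=h^\omega$. Since $\sum_lC_l=I$, the same expansion
holds for a linear ensemble and its representer.

Because $r\in\G^\perp$, we have $|\E(hr)|^2=|\E\{(h-b)r\}|^2\le\beta(h)\Delta^2$. The second
term of (\ref{eq:exp}) has mean zero and second moment at most $v(h)/n$. Therefore
$(\hat\theta-\theta_0)/(\beta\Delta^2+v/n)^{1/2}$ differs by $o_p(1)$ from a vector with
second moment at most $1$. The claim follows because $x\mapsto\min(M,|x|^2)$ is bounded and
uniformly continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
For a general learner let $\Rep_*=\Rep$. For an ensemble let $\Rep_*$ be the set of
representers of linear ensembles of its weights. In both cases $\Rep_*$ is a nonempty
closed affine set.

\emph{Step 1.} We show that for any bounded $q_1,\dots,q_m\in\G^\perp$ there is
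$h\in\Rep_*$ with
\begin{equation}\label{eq:bayes}
v(h)+\sum_i|\E(hq_i)|^2\le v+\beta\sum_i\norm{q_i}^2 .
\end{equation}
For $f=\theta^\top b+\xi^\top q$, consider the model
\[
Y=n^{-1/2}(A-\pi_0)f(X)+\varepsilon,\qquad \hat\pi=\pi_0,\qquad \hat Q^{(0)}=\hat Q^{(1)}=0,
\]
with $\varepsilon\sim N(0,1)$ independent of $(A,X)$. For each $(\theta,\xi)$,
Assumption~\ref{as:seq} holds, with $\tau=f/\sqrt n$, $\theta_0=\theta/\sqrt n$ and
$n\Delta^2=\norm{\xi^\top q}^2$. For $D\ge v$ and $x\ge0$ we have
$\min(M,x)\le D\min(M/v,x/D)$. Definition~\ref{def:attain} thus gives
\[
\limsup_n\E\min\{M,|\sqrt n\hat\theta-\theta|^2\}\le v+\beta\norm{\xi^\top q}^2 .
\]
Now draw $\theta\sim N(0,tI)$ and $\xi\sim N(0,I)$ independently. The loss is bounded, so by
the reverse Fatou lemma the limit superior of the Bayes risk is at most the right side of
(\ref{eq:bayes}).

Let $\mathcal W$ be the span of the coordinates of $b/s$ and $q/s$ for a general learner, and
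the span of the coordinates of $h^{\omega_1},\dots,h^{\omega_k}$ for an ensemble. Let the
vector $z$ list a basis of $\mathcal W$, and put $T_n=\sqrt n\,\Pn\{zs(A-\pi_0)Y\}$. Let
$\mathcal F_n$ be generated by $T_n$ and $(X_i,A_i)_{i\le n}$. In the first case
$\mathcal F_n$ is sufficient for $(\theta,\xi)$. In the second case $\hat\theta$ is
$\mathcal F_n$-measurable, by (\ref{eq:fit}). In both cases the Bayes risk is at least that of
the best $\mathcal F_n$-measurable estimator.

Given $(\theta,\xi)$ and $(X_i,A_i)_{i\le n}$, the vector $T_n$ is Gaussian with mean
$\Pn\{s(A-\pi_0)^2zf\}$ and covariance $\Pn\{s^2(A-\pi_0)^2zz^\top\}$. So $\theta$ given
$\mathcal F_n$ is Gaussian. By the law of large numbers, its covariance $\Gamma_n$ converges
almost surely to $\Gamma=\operatorname{var}(\theta\mid T)$, where
\[
T\mid\theta,\xi\ \sim\ N\{\E(zf),\ \E(szz^\top)\}
\]
and $\E(szz^\top)$ is nonsingular. A centered Gaussian law gives at least as much mass to a
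centered ball as to any translate of it \citep{Anderson}. Hence the Bayes risk is at least
$\E\min\{M,|N(0,\Gamma_n)|^2\}$. Letting $n\to\infty$ and then $M\to\infty$ shows that
$\tr\Gamma$ is at most the right side of (\ref{eq:bayes}).

Write $\E(\theta\mid T)=HT$ and $h_t=Hz$. Then
\[
\tr\Gamma=\E|HT-\theta|^2
=v(h_t)+t\,\norm{\E(h_tb^\top)-I}_F^2+\sum_i|\E(h_tq_i)|^2,
\]
where $\norm{\cdot}_F$ is the Frobenius norm. As $t\to\infty$, the functions $h_t$ stay bounded
in the finite-dimensional space $\mathcal W^d$. Any limit point $h$ satisfies
$\E(hb^\top)=I$ and (\ref{eq:bayes}). For an ensemble, $h=\sum_lC_lh^{\omega_l}$ with
$\sum_lC_l=\E(hb^\top)=I$. So $h\in\Rep_*$ in both cases.

\emph{Step 2.} For bounded $r\in\G^\perp$, let
$F_r(h)=v(h)+|\E(hr)|^2-\beta\norm{r}^2-v$. This is a convex continuous function of $h$. Fix
$r_1,\dots,r_m$ and $\epsilon>0$, and suppose that no $h\in\Rep_*$ has
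$\max_iF_{r_i}(h)<\epsilon$. Separate the point $(\epsilon,\dots,\epsilon)$ from the convex set
\[
\{x\in\R^m:\text{ some }h\in\Rep_*\text{ has }F_{r_i}(h)<x_i\text{ for all }i\}.
\]
This yields a probability vector $p$ with $\sum_ip_iF_{r_i}\ge\epsilon$ on $\Rep_*$, which
contradicts (\ref{eq:bayes}) for $q_i=\sqrt{p_i}\,r_i$.

The sets $\{h\in\Rep_*:F_r(h)\le\epsilon\}$, indexed by $r$ and $\epsilon$, thus have the
finite intersection property. They are closed, bounded and convex, hence weakly compact. So
some $h\in\Rep_*$ has $F_r(h)\le0$ for all bounded $r\in\G^\perp$. Taking $r=0$ gives
$v(h)\le v$. Letting the scale of $r$ grow gives $|\E\{(h-b)r\}|^2\le\beta\norm{r}^2$. Since
$b$ is bounded, the bounded elements are dense in $\G^\perp$, and so $\beta(h)\le\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Let $h^{(c)}$ be the representer of $\lambda_c$. For $h\in\Rep$ and $e\in\R^d$, write
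$h_e=e^\top h$ and $u_e=e^\top(h-b)$, and define $h^{(c)}_e$ and $u^{(c)}_e$ likewise. Once an
orthonormal basis $e_1,\dots,e_d$ is chosen, we shorten the subscript $e_j$ to $j$.

Since $\lambda_c(\pi_0)=1/(c+s)$, the function
$cu_e^{(c)}+sh^{(c)}_e=(c+s)h_e^{(c)}-c\,e^\top b$ lies in $\G$. It is therefore orthogonal to
$h_e-h_e^{(c)}=u_e-u_e^{(c)}$. That is,
\begin{equation}\label{eq:orth}
\ip{h_e^{(c)}}{h_e^{(c)}-h_e}_s=c\big(\ip{u_e^{(c)}}{u_e}-\norm{u_e^{(c)}}^2\big).
\end{equation}
By Pythagoras' theorem it follows that
\begin{equation}\label{eq:pyth}
c\norm{u_e^{(c)}}^2+\norm{h_e^{(c)}}_s^2\le c\norm{u_e}^2+\norm{h_e}_s^2,
\end{equation}
with equality only if $h_e=h_e^{(c)}$.

\begin{proof}[Proof of sufficiency]
Let $L=(\sqrt{K'}+\sqrt{K'-1})^2$. Then $K'=(1+L)^2/(4L)$, and (\ref{eq:curve}) says that
$(d-1)/4\le L(K-\sqrt K)$. Let $(\beta,v)$ be attainable and take $h$ from Lemma~\ref{lem:low}.
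By Lemma~\ref{lem:up}, it is enough to find $c$ with $\beta(h^{(c)})\le K\beta$ and
$v(h^{(c)})\le K'v$.

If $\beta(h^{(0)})\le K\beta$, take $c=0$, since (\ref{eq:pyth}) gives $v(h^{(0)})\le v$.
Otherwise, note that $\beta(h^{(c)})$ is continuous in $c$ and tends to $0$ as $c\to\infty$,
because $s$ is bounded. Choose $c>0$ with $\beta(h^{(c)})=K\beta$, and an orthonormal basis
with $\norm{u_1^{(c)}}^2=K\beta$.

Since $\norm{u_j}^2\le\beta$, the right side of (\ref{eq:orth}) is at most $-c\beta(K-\sqrt K)$
for $e=e_1$, and at most $c\beta/4$ for every other $e_j$. Multiply the first of these
inequalities by $L$ and add the others. With $x=\norm{h_1^{(c)}}_s^2$ and
$y=\sum_{j\ge2}\norm{h_j^{(c)}}_s^2$, we obtain
\[
Lx+y\le L\ip{h_1^{(c)}}{h_1}_s+\sum_{j\ge2}\ip{h_j^{(c)}}{h_j}_s\le\{(L^2x+y)\,v\}^{1/2}.
\]
Hence
\[
\frac{v(h^{(c)})}{v}\le\frac{(x+y)(L^2x+y)}{(Lx+y)^2}\le\frac{(1+L)^2}{4L}=K'.
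\]
The last inequality is Kantorovich's. It follows by applying the AM--GM inequality to
$L(x+y)$ and $L^2x+y$, whose sum is $(1+L)(Lx+y)$.
\end{proof}

\begin{proof}[Proof of necessity]
Suppose that (\ref{eq:curve}) fails, so that $d\ge2$. It still fails after a slight increase
of $K$, so we may assume $K>1$. Now put $L=(d-1)/\{4(K-\sqrt K)\}$. Then $L>1$ and
$(1+L)^2/(4L)>K'$. Define
\begin{gather*}
o_2=\dots=o_d=\frac{L+1}{L-1},\qquad o_1=(1-K^{-1/2})\,o_2,\qquad x_j=\frac{o_j}{1+o_j},\\
z_1=\frac{2Lx_1}{1+L},\qquad z_j=\frac{2x_j}{1+L}\quad(j\ge2).
\end{gather*}
Substitution gives $1-z_1=(1-x_1)/\sqrt K$, and $1-z_j=2(1-x_j)$ for $j\ge2$. Put
$a_j=(1-z_j)^2>0$. Then
\[
\frac{x_1^2}{a_1o_1}=Ko_1=(K-\sqrt K)\,o_2=:J,\qquad
\sum_{j\ge2}\frac{x_j^2}{a_jo_j}=\frac{(d-1)o_2}{4}=LJ .
\]
Consequently,
\begin{equation}\label{eq:sums}
\sum_j\frac{x_j^2}{a_jo_j}=(1+L)J,\qquad \sum_j\frac{z_j^2}{a_jo_j}=\frac{4L}{1+L}\,J .
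\end{equation}

For small $t>0$, let $X=(V,S)$, where $V$ is uniform on $\{1,\dots,d\}$ and
$b_j=\sqrt d\,\one(V=j)$. Given $V=j$, let $S$ equal $1,2,3$ with probabilities
\[
m_{j1}=t^2a_j,\qquad m_{j2}=ta_jo_j,\qquad m_{j3}=1-m_{j1}-m_{j2}.
\]
On these strata let $s$ equal $s_1=4$, $s_2=t^{-2}$ and $s_3=t^{-4}$. Numbers $f_{ji}$ with
$\sum_if_{ji}=1$ define a representer through $h_j=b_jf_{jS}/m_{jS}$, for which
\begin{equation}\label{eq:shares}
\beta(h)=\max_j\sum_i\frac{f_{ji}^2}{m_{ji}}-1,\qquad
v(h)=\sum_{j,i}\frac{s_if_{ji}^2}{m_{ji}} .
\end{equation}

Take $(f_{j1},f_{j2},f_{j3})=(1-z_j,z_j,0)$, and call the resulting pair $(\beta_t,v_t)$. This
representer belongs to a linear ensemble of the two weights $\one(S=1)$ and $\one(S=2)$, so the
pair is attainable. As $t\to0$, we have $t^2\beta_t\to1$ and $t^3v_t\to4LJ/(1+L)$.

Suppose that $(K,K')$ suffices. By Lemma~\ref{lem:low}, for every small $t$ there is a propensity
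weight with $\beta(h^\omega)\le K\beta_t$ and $v(h^\omega)\le K'v_t$. Its representer has the form
above, with $f_{ji}$ proportional in $i$ to $\lambda_im_{ji}$, where $\lambda_i$ is the value of
the weight on stratum $i$. In particular,
\begin{equation}\label{eq:cross}
o_jf_{12}f_{j1}=o_1f_{j2}f_{11}.
\end{equation}
By (\ref{eq:shares}), the variance bound forces $f_{j3}\to0$ and keeps $f_{j2}$ bounded. Along a
subsequence, then, $f_{j2}\to y_j$ and $f_{j1}\to1-y_j$.

The bound on $\beta(h^\omega)$ gives $(1-y_1)^2\le Ka_1=(1-x_1)^2$, so $y_1\ge x_1$. For $j\ge2$,
(\ref{eq:cross}) gives
\[
y_j=\frac{o_jy_1}{o_1+(o_j-o_1)y_1}.
\]
The right side increases in $y_1>0$ and equals $x_j$ at $y_1=x_1$. So $y_j\ge x_j>0$ for all $j$.
The variance bound and (\ref{eq:sums}) now give $(1+L)J\le K'\cdot4LJ/(1+L)$. This contradicts
$(1+L)^2/(4L)>K'$.

Finally, for $K=K'$ the right side of (\ref{eq:curve}) increases continuously from $0$ and is
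asymptotic to $16K^2$. This gives the statements about $K_1(d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $(\beta,v)$ be attainable, take $h$ from Lemma~\ref{lem:low}, and put $q=d^{1/k}$. In each
part we construct a representer $h'$ whose coordinates, in some orthonormal basis, are
\[
h'_j=\sum_{l=1}^k\alpha_{jl}h_j^{(\gamma_l)},\qquad\sum_l\alpha_{jl}=1 .
\]
It belongs to the linear ensemble with $C_l=\sum_j\alpha_{jl}e_je_j^\top$, so Lemma~\ref{lem:up}
applies.

\emph{Part (a).} Choose the basis to diagonalize $\E(shh^\top)$, with eigenvalues $v_j$. Their sum
is at most $v$. Let $t_l=q^lv/d$ for $1\le l\le k$, so that $t_k=v$, and let $l(j)$ be the least $l$
with $v_j\le t_l$. Then $t_{l(j)}\le q(v_j+v/d)$, and so $\sum_jt_{l(j)}\le2qv$. Set
$\gamma_l=t_l/(a\beta)$ and $h_j'=h_j^{(\gamma_{l(j)})}$. By (\ref{eq:pyth}),
\[
v(h')\le\sum_j(v_j+\gamma_{l(j)}\beta)\le(1+2q/a)\,v .
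\]
If $e$ is a unit vector in the span of $\{e_j:l(j)=l\}$, then (\ref{eq:pyth}) also gives
$\norm{u'_e}^2\le\beta+t_l/\gamma_l=(1+a)\beta$. Every vector is a sum of $k$ orthogonal
components of this kind. The triangle and Cauchy--Schwarz inequalities give
$\beta(h')\le k(1+a)\beta$.

\emph{Part (c).} For $\beta'>0$, minimize $v(\tilde h)$ over $\tilde h\in\Rep$ subject to
\[
G(\tilde h):=\E\{(\tilde h-b)(\tilde h-b)^\top\}-\beta'I\preceq0 .
\]
The feasible set is closed and convex and the objective is a squared Hilbert norm, so a minimizer
$h^*$ exists. The map $G$ is convex for the semidefinite order, and $G(b)\prec0$. By the Lagrange
multiplier theorem for strictly feasible convex programs \citep[Section~8.3]{Luenberger}, there is
$\Lambda\succeq0$ such that $h^*$ minimizes $v(\tilde h)+\tr\{\Lambda G(\tilde h)\}$ over $\Rep$
and $\tr\{\Lambda G(h^*)\}=0$.

Choose the basis to diagonalize $\Lambda$, with eigenvalues $c_j\ge0$. The Lagrangian is then
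$\sum_j(\norm{\tilde h_j}_s^2+c_j\norm{\tilde u_j}^2-c_j\beta')$. By (\ref{eq:pyth}), its unique
minimizer has $h_j^*=h_j^{(c_j)}$. Taking $\beta'=\beta$ and $h'=h^*$ proves (c).

\emph{Part (b).} Use the same construction with $\beta'=2\beta$. Then $\beta(h^*)\le2\beta$, and
comparing the Lagrangian at $h^*$ and at $h$ gives
\[
v(h^*)+\beta\sum_jc_j\le v .
\]
Put $\gamma_0=0$ and $\gamma_l=q^lv/(d\beta)$ for $1\le l\le k$. Every $c_j$ is at most
$\gamma_k=v/\beta$. Let $l(j)$ be the least $l\ge1$ with $c_j\le\gamma_l$. As in part (a),
$\sum_j\gamma_{l(j)}\le2qv/\beta$. For $x>0$ define
\[
\psi_l(x)=\frac{x}{x+\gamma_{l-1}}-\frac{x}{x+\gamma_l},\qquad1\le l\le k .
\]
These functions are nonnegative, their sum telescopes to at most $1$, and
$\psi_l(x)\le\gamma_l/(x+\gamma_l)$. Hence
\begin{equation}\label{eq:psi}
\sum_l\psi_l(x)^2\le1,\qquad x\,\psi_l(x)^2\le\gamma_l/4 .
\end{equation}

Fix $j$ and write $l=l(j)$. If $l=1$, put $\alpha_j=0$. If $l\ge2$, choose $\alpha_j\in[0,1]$ with
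$\alpha_j/\gamma_{l-1}+(1-\alpha_j)/\gamma_l=1/c_j$. Set
$h_j'=\alpha_jh_j^{(\gamma_{l-1})}+(1-\alpha_j)h_j^{(\gamma_l)}$, which uses only
$\gamma_1,\dots,\gamma_k$. Multiplying out shows that
\begin{equation}\label{eq:interp}
\frac{\alpha_j}{x+\gamma_{l-1}}+\frac{1-\alpha_j}{x+\gamma_l}=\frac{1-\kappa_j\psi_l(x)}{x+c_j},
\end{equation}
where
\[
\kappa_j=1-\frac{c_j}{\gamma_1}\quad(l=1),\qquad
\kappa_j=\frac{(c_j-\gamma_{l-1})(\gamma_l-c_j)}{c_j(\gamma_l-\gamma_{l-1})}\quad(l\ge2).
\]
In both cases $\kappa_j\in[0,1]$.

Let $\Pi$ be the orthogonal projection onto $\G^\perp$, and define $Tf=\Pi(sf)$ on $\G^\perp$. This
operator is bounded and self-adjoint, with $\ip{f}{Tf}=\norm{f}_s^2\ge4\norm{f}^2$. Applying $\Pi$
to $(c+s)h_j^{(c)}\in\G$ gives $u_j^{(c)}=-(c+T)^{-1}\Pi(s\,e_j^\top b)$. By (\ref{eq:interp}) and
the spectral theorem,
\[
u_j'=u_j^*-\kappa_j\psi_{l(j)}(T)u_j^* .
\]

For a unit vector $e=\sum_j\theta_je_j$, put $z_l=\sum_{j:l(j)=l}\kappa_j\theta_ju_j^*$. Then
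$u'_e=u_e^*-\sum_l\psi_l(T)z_l$ and $\sum_l\norm{z_l}^2\le2\beta$. For any unit $f\in\G^\perp$,
(\ref{eq:psi}) gives
\[
\sum_l\ip{f}{\psi_l(T)z_l}
\le\Big(\sum_l\norm{\psi_l(T)f}^2\Big)^{1/2}\Big(\sum_l\norm{z_l}^2\Big)^{1/2}\le\sqrt{2\beta}.
\]
So $\norm{u_e'}\le2\sqrt{2\beta}$, that is, $\beta(h')\le8\beta$. The second inequality in
(\ref{eq:psi}) gives
\[
\sum_j\norm{h_j'-h_j^*}_s^2\le\sum_j\frac{\gamma_{l(j)}}4\cdot2\beta\le qv .
\]
By the triangle inequality, $v(h')\le(1+\sqrt q)^2v$.
\end{proof}

\subsection{A lemma on linear spaces of matrices}

We use two published results.
\begin{enumerate}
\item[(i)] There is a universal $c_1>0$ such that, for $U$ uniform on $\{-1,1\}^d$, every symmetric
matrix $0\preceq Q\preceq I$ and every $x\ge\tr(Q)/2$,
\[
\Prob(|U^\top QU-\tr Q|>x)\le2e^{-c_1x}.
\]
This is the Hanson--Wright inequality \citep[Theorem~1.1]{RV}, combined with
$\norm{Q}_F^2\le\tr Q$.
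\item[(ii)] A list of $m\ge k$ real polynomials of degree at most $D$ in $k$ variables takes at most
$(8eDm/k)^k$ sign patterns in $\{-,0,+\}^m$. This is the theorem of \citet{Warren}, in the form given
by \citet{GJ}.
\end{enumerate}

\begin{lemma}\label{lem:matrix}
There is a universal $C_0\ge2$ with the following property. Let $d\ge2$,
$C_0k^2\log d\le p\le d$ and $\epsilon>0$, and let $\M:\R^k\to\R^{p\times d}$ be linear. Then there
are a norm $\nu$ on $\R^k$, an orthogonal projection $P$ on $\R^p$ of rank at least $p/2$, and a set
$\Omega\subset\{-1,1\}^d$ of uniform probability at most $d^{-10}$, such that for all
$U\in\{-1,1\}^d\setminus\Omega$ and all $a\in\R^k$,
\[
|P\M(a)U|\le k\sqrt{2p}\;\nu(a),\qquad
\nu(a)\le4\sqrt{k/p}\;|\M(a)U|+\epsilon|a| .
\]
\end{lemma}

\begin{proof}
Let $r=\lceil p/(2k)\rceil$, and let $\sigma(a)$ be the $r$th largest singular value of $\M(a)$. The
set $\mathcal B=\{a:\sigma(a)\le1,\ \epsilon|a|\le1\}$ is compact and contains a neighborhood of $0$.
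Choose $a_1,\dots,a_k\in\mathcal B$ to maximize $|\det(a_1,\dots,a_k)|$. This is a barycentric spanner
in the sense of \citet{AK}. Let $\nu(a)$ be the largest absolute coordinate of $a$ in this basis. By
Cramer's rule $\nu\le1$ on $\mathcal B$, and by homogeneity
\begin{equation}\label{eq:nu}
\nu(a)\le\max\{\sigma(a),\epsilon|a|\}.
\end{equation}

Let $P$ project onto the orthogonal complement of the leading $r-1$ left singular vectors of all of
$\M(a_1),\dots,\M(a_k)$. Its rank is at least $p-k(r-1)\ge p/2$, and each $P\M(a_l)$ has operator
norm at most $1$. Apply (i) with $Q=\M(a_l)^\top P\M(a_l)$ and $x=p$. Outside a set of probability
$2ke^{-c_1p}$, we get $|P\M(a_l)U|^2\le2p$ for all $l$. The first inequality of the lemma follows by
linearity.

For the second inequality, put
\[
Q(a)=I-\{I+\M(a)^\top\M(a)\}^{-1}.
\]
Then $0\preceq Q(a)\preceq I$ and $Q(a)\preceq\M(a)^\top\M(a)$. If $\sigma(a)=1$, then
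$\tr Q(a)\ge r/2$. Each entry of $Q(a)$ lies in $[-1,1]$ and is a ratio of polynomials in $a$ of
degree at most $2d$, with positive denominator $\det\{I+\M(a)^\top\M(a)\}$.

Compare every entry with every multiple of $1/(16d^2)$ in $[-1,1]$. The outcomes are the signs of
$d^2(32d^2+1)$ polynomials of degree at most $2d$. By (ii), there are at most $(1500d^5)^k$ patterns.
If $a$ and $a'$ have the same pattern, then $|U^\top\{Q(a)-Q(a')\}U|\le1/16$ for every
$U\in\{-1,1\}^d$.

For each pattern that occurs on $\{a:\sigma(a)=1\}$, select one point $a'$ of that set with this
pattern. By (i), outside a set of probability $2(1500d^5)^ke^{-c_1r/4}$, all selected points satisfy
$U^\top Q(a')U\ge r/4$. For such $U$ and every $a$ with $\sigma(a)=1$,
\[
|\M(a)U|^2\ge U^\top Q(a)U\ge\frac r4-\frac1{16}\ge\frac r8\ge\frac p{16k}.
\]
By homogeneity, $\sigma(a)\le4\sqrt{k/p}\,|\M(a)U|$ for all $a$. Together with (\ref{eq:nu}), this is
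the second inequality. Since $r\ge C_0k\log(d)/2$, the two exceptional probabilities sum to at most
$d^{-10}$ when $C_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{The design.} The construction depends on integers $N\ge k+1$, $B\ge64$ and $p_*\ge1$, chosen
below. Put
\[
K''=\frac{K'N}{N-k},\qquad t=\lceil BK\rceil,\qquad R=t\,\lceil BK''\rceil,\qquad m=t^{-N},
\]
so that $R\le(B+1)^2KK''$. Assume that
\begin{equation}\label{eq:room}
d\ge2p_*R^{N-1}.
\end{equation}
Divide the $d$ coordinates into $N$ blocks, of sizes $p_i=p_*R^{N-i}$ for $i\ge2$ and
$p_1=d-\sum_{i\ge2}p_i$. By (\ref{eq:room}), $p_i\ge Rp_{i+1}$ for all $i<N$. We write $h_{[i]}$ for
block $i$ of a vector $h$.

For $1\le i,j\le N$ let $\mu_{ij}=mt^{j-i}$, and let $\mu_{i0}=1-\sum_{j\ge1}\mu_{ij}\ge1-2/t>0$. Let
$D_j$ be the diagonal matrix with entries $\mu_{ij}$ on block $i$. Then $\sum_{j=0}^ND_j=I$. For
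$j\ge1$ we have $D_j=t^jD$, where $D$ does not depend on $j$.

Let $V=X=(S,U)$, where $S$ is uniform on $\{0,\dots,N\}$ and $U$ is independent of $S$ and uniform on
$\{-1,1\}^d$. Define
\[
b=\sqrt{N+1}\,D_S^{1/2}U,\qquad s=s_S,\qquad s_j=\frac{4d}{p_j}\ \ (j\ge1),\qquad
s_0=\frac{4dBK''}{m}.
\]
Then $\E\{bb^\top\one(S=j)\}=D_j$, so Assumption~\ref{as:design} holds. We have
$4<s_1<\dots<s_N<s_0$. Also $s_0\le4dR^N\le4d^3$, because $R\le R^{N-1}\le d$.

The propensity score takes distinct values $\pi_j$ on the strata, so each $\one(S=i)$ is realized by a
propensity weight. Take block $i$ from the fit with this weight, for $i=1,\dots,N$. The resulting
linear ensemble has representer $h^\circ_{[i]}=\one(S=i)\,b_{[i]}/m$, and
$\E(h^\circ h^{\circ\top})=I/m$. By Lemma~\ref{lem:up} it attains
\[
\beta=\frac1m-1,\qquad v=\sum_{i=1}^N\frac{p_is_i}{m}=\frac{4Nd}{m}.
\]

\emph{Each block must use its own stratum.} Suppose that an ensemble of $k$ weights attains
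$(K\beta,K'v)$. By Lemma~\ref{lem:low}, there are matrices $M_1,\dots,M_k$ such that
\begin{equation}\label{eq:form}
h=\sum_{l=1}^k\omega_l(X)M_lb\in\Rep,\qquad \E(hh^\top)\preceq\frac Km\,I,\qquad v(h)\le K'v .
\end{equation}
The $N$ numbers $\E(s|h_{[i]}|^2)$ sum to at most $4NdK'/m$. So the $k+1$ smallest are each at most
$4dK''/m$. Let $\mathcal I$ be the set of these $k+1$ blocks. For $i\in\mathcal I$ and $0\le j\le N$,
define $x_{ij}\ge0$ by
\[
x_{ij}^2=\frac{\mu_{ij}}{p_i}\,\E\{|h_{[i]}|^2\one(S=j)\}.
\]
For $1\le j\le i$, the bound on $\E(hh^\top)$ gives $x_{ij}^2\le Kt^{j-i}$. For $j>i$, the variance
bound gives
\[
x_{ij}^2\le\frac{mt^{j-i}}{p_i}\cdot\frac{4dK''}{ms_j}=K''t^{j-i}\frac{p_j}{p_i}\le K''(t/R)^{j-i}.
\]
It also gives $x_{i0}^2\le4dK''/(ms_0)=1/B$. Thus $x_{ii}^2\le K$, and $x_{ij}^2\le B^{-|i-j|}$ for
$j\notin\{0,i\}$. With $\zeta=3/(\sqrt B-1)$, summing geometric series gives
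\begin{equation}\label{eq:offdiag}
\sum_{j\in\{0,\dots,N\}\setminus\{i\}}x_{ij}\le\zeta\quad(i\in\mathcal I),\qquad
\sum_{i\in\mathcal I\setminus\{j\}}x_{ij}\le\zeta\quad(j\in\mathcal I).
\end{equation}

\emph{Part (a).} Take $B=64$ and $p_*=1$, so that $\zeta=3/7$. Let
$f_{ij}=\E\{h_{[i]}^\top b_{[i]}\one(S=j)\}/p_i$. Then $\sum_{j=0}^Nf_{ij}=1$ because $h\in\Rep$, and
$|f_{ij}|\le x_{ij}$ by the Cauchy--Schwarz inequality. By (\ref{eq:offdiag}), the matrix
$(f_{ij})_{i,j\in\mathcal I}$ has diagonal entries at least $4/7$ and absolute off-diagonal row sums at
most $3/7$. It therefore has rank $k+1$.

For propensity weights $\lambda_1,\dots,\lambda_k$ and $j\ge1$, however, (\ref{eq:form}) gives
\[
\E\{hb^\top\one(S=j)\}=\sum_{l=1}^kt^j\lambda_l(\pi_j)M_lD .
\]
So $f_{ij}=\sum_{l=1}^k\alpha_{il}\,t^j\lambda_l(\pi_j)$, where $p_i\alpha_{il}$ is the trace of the
$i$th diagonal block of $M_lD$. The matrix thus has rank at most $k$, a contradiction.

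It remains to secure (\ref{eq:room}). For $N=k+1$ we have $R\le65^2(k+1)KK'$, and (\ref{eq:room}) holds
if $KK'\le c_0d^{1/k}/k$. For $N=2k+1$ we have $R\le2\cdot65^2KK'$, and (\ref{eq:room}) holds if
$KK'\le c_0d^{1/(2k)}$. In both cases any $c_0\le1/(4\cdot65^2)$ will do.

\emph{Part (b).} Take $N=k+1$, $B=10^4k^3$ and $p_*=\lceil C_0k^2\log d\rceil$. Then $R$ is at most a
universal constant times $k^7KK'$, and $(2p_*)^{1/k}$ is at most a universal constant times
$(\log d)^{1/k}$. So the hypothesis of (b) implies (\ref{eq:room}) when $c_0$ is small enough. Now
$\mathcal I=\{1,\dots,k+1\}$ and $\zeta\le1/(33k^{3/2})$.

On $\{S\ge1\}$, (\ref{eq:form}) can be written as $h_{[i]}=\M_i\{a(X)\}U$. Here $\M_i(a)$ consists of
the rows of $\sum_la_lM_lD^{1/2}$ in block $i$, and
\[
a_l(X)=\{(N+1)t^S\}^{1/2}\omega_l(X).
\]
Choose $\epsilon>0$ with $\epsilon\max|a(X)|\le1/(8k^2)$. Apply Lemma~\ref{lem:matrix} to each $\M_i$ to
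obtain $\nu_i$ and $P_i$, and let $\Omega$ be the union of the $k+1$ exceptional sets. Since $K\le d$
and $k+1\le d$, we have $K\,\Prob(U\in\Omega)\le d^{-8}\le1/256$. For $i,j\in\mathcal I$, define
$y_{ij}\ge0$ by
\[
y_{ij}^2=\mu_{ij}\,\E\big[\nu_i\{a(X)\}^2\,\one(S=j,\ U\notin\Omega)\big].
\]

We first bound $y_{ii}$ from below. Since $h\in\Rep$,
\[
\frac12\le\frac{\tr P_i}{p_i}=\frac1{p_i}\,\E\{(P_ih_{[i]})^\top b_{[i]}\}.
\]
Split this expectation into parts and apply the Cauchy--Schwarz inequality to each, noting that
$|b_{[i]}|^2=(N+1)\mu_{ij}p_i$ on $\{S=j\}$. The strata $j\ne i$ contribute at most $\zeta$. The event
$\{S=i,U\in\Omega\}$ contributes at most $x_{ii}\Prob(U\in\Omega)^{1/2}\le1/16$. By the first inequality
of Lemma~\ref{lem:matrix}, the event $\{S=i,U\notin\Omega\}$ contributes at most $\sqrt2\,k\,y_{ii}$.
Hence
\[
y_{ii}\ge\frac{1/2-1/16-1/33}{\sqrt2\,k}>\frac1{4k}.
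\]
The second inequality of Lemma~\ref{lem:matrix} gives $y_{ij}\le4\sqrt k\,x_{ij}+1/(8k^2)$. By
(\ref{eq:offdiag}), for every $j\in\mathcal I$,
\begin{equation}\label{eq:dom}
\sum_{i\ne j}y_{ij}\le\frac4{33k}+\frac1{8k}<\frac1{4k}<y_{jj}.
\end{equation}

Let $\tilde\nu_i=(mt^{-i})^{1/2}\nu_i$. Then $t^{-j/2}y_{ij}$ is the $L_2$ norm of
$\tilde\nu_i\{a(X)\}\one(S=j,U\notin\Omega)$. By (\ref{eq:dom}) and Minkowski's inequality, $a(X)$ must
take some value $a^{(j)}\in\R^k$ with
\begin{equation}\label{eq:witness}
\tilde\nu_j(a^{(j)})>\sum_{i\ne j}\tilde\nu_i(a^{(j)}).
\end{equation}
The $k+1$ vectors $a^{(j)}$ satisfy a nontrivial linear relation $\sum_j\gamma_ja^{(j)}=0$. Applying the
norm $\tilde\nu_i$ gives
$|\gamma_i|\tilde\nu_i(a^{(i)})\le\sum_{j\ne i}|\gamma_j|\tilde\nu_i(a^{(j)})$. Summing over $i$,
\[
\sum_j|\gamma_j|\,\tilde\nu_j(a^{(j)})\le\sum_j|\gamma_j|\sum_{i\ne j}\tilde\nu_i(a^{(j)}),
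\]
which contradicts (\ref{eq:witness}).
\end{proof}

\end{document}
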